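\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

\title{Tight Rates for Efficiently Tracking Halfspaces under Massart Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stream of examples whose distribution moves by at most $\Delta$ in total variation per round. In each round the labels come from a halfspace of margin $\gamma$ and are corrupted by Massart noise of rate at most $\eta$. For constant $\eta$, Ma, Cao, Diakonikolas and Diakonikolas gave an efficient learner with excess error $\tilde O(\Delta^{1/3}\gamma^{-1})$ and a low-degree lower bound of $\Delta^{1/3}\gamma^{-1/6}$. We close this gap and also determine the dependence on the noise rate. Our polynomial-time learner has error
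\[
\eta+\tilde O\big((\eta\Delta/\gamma^2)^{1/3}+\sqrt{\Delta}/\gamma\big).
\]
The second term is information-theoretically necessary. For the first we prove a low-degree lower bound that matches up to logarithmic factors, even for random classification noise of a fixed, known rate. The learner runs gradient descent only to construct a feature map. An energy argument shows that some bounded linear function of these features predicts the labels, and bounded functions are insensitive to drift.
\end{abstract}

\section{Introduction}

When the source of the data changes over time, old examples become misleading. Suppose that reaching accuracy $\eps$ takes $W$ examples from a fixed distribution. If the distribution moves by $\Delta$ per round, one hopes to keep this accuracy as long as $W\Delta\lesssim\eps$. Empirical risk minimization achieves this \cite{HL94,Bar92}, but it is rarely efficient. We ask whether efficient algorithms can achieve it for linear classifiers with noisy labels.

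\begin{definition}[Drifting Halfspaces with Massart Noise]\label{def:model}
Let $\B^d$ be the unit ball of $\R^d$. A distribution on $\B^d\times\{\pm1\}$ is \emph{$(\gamma,\eta)$-Massart} if there is a unit vector $w$ such that, almost surely, $|w\cdot x|\ge\gamma$ and $\Pr[y\ne\sign(w\cdot x)\mid x]\le\eta$.

A sequence $D^{(1)},D^{(2)},\dots$ of such distributions, each with its own $w$, is fixed in advance. It has \emph{drift rate} $\Delta$ if $\dtv(D^{(t)},D^{(t+1)})\le\Delta$ for all $t$. In round $T$ the learner has seen one independent example from each earlier distribution. It outputs $h:\B^d\to\{\pm1\}$ and is charged $\err^{(T)}(h)=\Pr_{D^{(T)}}[h(x)\ne y]$.
\end{definition}

Random classification noise (RCN) is the case where the flip probability does not depend on $x$. The customary goal under Massart noise is error $\eta+\eps$, since there is strong evidence that doing better is hard even without drift \cite{NT22,DKMR22}.

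Ma, Cao, Diakonikolas and Diakonikolas \cite{MCDD26} gave the first efficient learner in this model, with error $\eta+\tilde O(\Delta^{1/3}/\gamma)$. It uses a window of $W=\tilde O(1/(\gamma\eps)^2)$ examples, like the best efficient learners without drift, but it needs $W\Delta\lesssim\gamma\eps$. The factor $\gamma$ is lost because the analysis compares the learner with one target vector through a convex loss. An example on which that vector is out of date can cost $1/\gamma$ times as much as an ordinary mistake. The same paper gives a low-degree lower bound of $\Delta^{1/3}\gamma^{-1/6}$ on the excess error.

\subsection{Our Results}

We show that the factor $\gamma$ can be removed.

\begin{theorem}[Main Algorithmic Result]\label{thm:main}
Let $\eta\in[0,1/2)$ and $\gamma,\Delta,\delta\in(0,1)$. There are a number
\[
\eps=\tilde O\big((\eta\Delta/\gamma^2)^{1/3}+\sqrt\Delta/\gamma\big)
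\]
and an algorithm running in time $\mathrm{poly}(d,1/\gamma,1/\Delta,\log(1/\delta))$ with the following guarantee. For every $(\gamma,\eta)$-Massart sequence of drift rate $\Delta$ and every $T>\eps/\Delta$, its output in round $T$ has $\err^{(T)}(h)\le\eta+\eps$ with probability at least $1-\delta$.
\end{theorem}

The bound is nontrivial up to $\Delta\approx\gamma^2$, where learning becomes impossible for any algorithm. The earlier bound requires $\Delta\lesssim\gamma^3$. Our hypothesis is efficiently computable but is not a halfspace.

For $\eta\le1/3$ and $\Delta\ll\gamma^2$, every learner has excess error $\Omega(\sqrt\Delta/\gamma)$ on some instance with RCN of rate $\eta$ \cite[Appendix B.3]{MCDD26}. Theorem~\ref{thm:main} is therefore statistically optimal, up to logarithms, when $\eta\le\sqrt\Delta/\gamma$. For larger $\eta$ we give a matching computational lower bound.

\begin{theorem}[Informal Version of Theorem~\ref{thm:lb}]\label{thm:lbinf}
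Let $\sqrt\Delta/\gamma\le\eta\le1/3$ and $\gamma\le1/\mathrm{polylog}(1/\Delta)$. A learner with error $\eta+(\eta\Delta/\gamma^2)^{1/3}/\mathrm{polylog}(1/\Delta)$ under RCN of rate exactly $\eta$ would solve a testing problem on which all polynomials of polylogarithmic degree have vanishing advantage.
\end{theorem}

In the low-degree framework, then, the efficient rate at constant noise is $\tilde\Theta(\Delta^{1/3}\gamma^{-2/3})$. The gap between efficient and unrestricted learners opens at noise level $\eta\approx\sqrt\Delta/\gamma$.

\subsection{Related Work}

\paragraph{Learning with Distribution Drift}
The model goes back to Helmbold and Long \cite{HL94} and Bartlett \cite{Bar92}, and Long \cite{Lon99} determined the statistical rates for VC classes. Hanneke, Kanade and Yang \cite{HKY15} track noiseless halfspaces efficiently at a near-optimal rate under the uniform marginal. They also study adaptation to unknown drift. The closest work is \cite{MCDD26}, which in addition obtains error $\tilde O(\sqrt\Delta\,\gamma^{-3/2})$ when $\eta=0$.

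\paragraph{Halfspace Learning with Label Noise}
Diakonikolas, Gouleakis and Tzamos \cite{DGT19} first reached error $\eta+\eps$ in polynomial time. The idea of setting aside points with large $|v\cdot x|$ appears there. The sample bound $\tilde O(1/(\gamma\eps)^2)$ is due to \cite{DZ24,CKST24}. Boosting under Massart noise was introduced in \cite{DIKLST21}. Our booster adapts the martingale booster of Long and Servedio \cite{LS05}, which builds on \cite{MM02,KS05}. Our analysis also uses the classical splitting of least-squares iterates into signal and noise \cite{PJ92}, and PAC-Bayes bounds with Gaussian posteriors \cite{McA99,LST02}.

\paragraph{Low-Degree Polynomial Hardness}
We use the framework of \cite{Hop18,KWB19}, with the samplewise degree of \cite{BBHLS21}. Small caps of the hypercube were used as hard instances for RCN in \cite{DDKWZ23} and under drift in \cite{MCDD26}. We hide one such instance among about $1/\gamma^2$ independent copies, and we keep the noise rate constant over time.

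\subsection{Notation}

For a finite signed measure $\nu$, write $\nu[g]=\int g\,d\nu$. Let $|\nu|$ be its variation measure and $\|\nu\|=|\nu|[1]$. The \emph{total drift} of a finite sequence of distributions is the sum of the total variation distances between consecutive terms. Let $\clip_a(z)=\max\{-a,\min\{a,z\}\}$. Logarithms are natural, constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\log(4/(\gamma\Delta\delta))$. Running time counts arithmetic operations.

\section{A Weak Learner That Tolerates Drift}\label{sec:weak}

The main step is to extract correlation $\Omega(s)$ from labels of bias $s$, under a total drift that is almost as large as $s$.

\begin{proposition}[Weak Learning under Drift]\label{prop:weak}
There is an absolute constant $C_0$ such that the following holds. Let $s,\gamma,\delta\in(0,1)$, $L\ge C_0\log(4/(s\gamma\delta))$ and $m=\lceil L^8/(s\gamma)^2\rceil$. Let $P_0,\dots,P_{2m-1}$ be $(\gamma,\frac{1-s}2)$-Massart distributions with total drift $V\le s/L$. Given independent $(x_t,y_t)\sim P_t$, Algorithm~\ref{alg:weak} returns $f:\B^d\to[-1,1]$ such that, with probability at least $1-\delta$, we have $P_t[yf(x)]\ge s/300$ for all $t$.
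\end{proposition}

\begin{algorithm}[h]
\caption{\textsc{GatedLearner}}\label{alg:weak}
\begin{enumerate}
\item Set $c=s/2$, $\mu=s/L^8$ and $v_0=0$. Write $\omega_t(x)=\Ind\{|v_k\cdot x|\le1\text{ for all }k\le t\}$.
\item For $t=0,\dots,m-1$, set $v_{t+1}=v_t+\mu\,\omega_t(x_t)\,(y_t-c\,v_t\cdot x_t)\,x_t$.
\item Let $\Phi(x)=m^{-1/2}\big(\omega_0(x)x,\dots,\omega_{m-1}(x)x\big)\in\R^{md}$ and $U_m=0$.
\item For $t=m,\dots,2m-1$, set $U_{t+1}=U_t+2\mu\,\Ind\{y_tU_t\cdot\Phi(x_t)<2\}\,y_t\Phi(x_t)$.
\item Return $f(x)=\frac1{2m}\sum_{t=m}^{2m-1}\clip_2(U_t\cdot\Phi(x))$.
\end{enumerate}
\end{algorithm}

Step 2 is stochastic gradient descent for least squares, except that a point is switched off for good once its prediction leaves $[-1,1]$. Afterwards only the gates $\omega_t$ are used. We will show that some linear function of $\Phi$ is bounded and correlates with the labels. Step 4 is a margin Perceptron that competes with this function. Because the function is bounded, drift costs $O(V)$ rather than $O(V/\gamma)$.

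Call a quantity \emph{negligible} if its absolute value is at most $m^{O(1)}e^{-\Omega(L)}$. For large $C_0$, each negligible quantity below is at most $s\delta/L$. An event holds \emph{with high probability} if its complement has negligible probability. We write $\E_t$ for expectation given the examples with index less than $t$. These examples determine $v_t$ and $\omega_t$.

\paragraph{Removing the Sampling Noise}
Let $\nu_t=\omega_tP_t$ be the restriction of $P_t$ to the points still switched on, and put
\[
G_t(v)=\nu_t[(y-c\,v\cdot x)x],\qquad H_t=c\mu\,\nu_t[xx^\top],\qquad \xi_t=\frac{v_{t+1}-v_t}{\mu}-G_t(v_t).
\]
Since $|y-c\,v_t\cdot x|\le3/2$ when $\omega_t(x)=1$,
\begin{equation}\label{eq:noise}
0\preceq H_t\preceq I,\qquad \E_t\xi_t=0,\qquad\|\xi_t\|\le3,\qquad\E_t\xi_t\xi_t^\top\preceq\frac3{c\mu}H_t .
\end{equation}
For $k<t$ define $n_{t,k}=\mu(I-H_k)^{t-1-k}\xi_k$. This is what would remain at time $t$ of the noise of step $k$ if $H$ never changed after step $k$. Freezing $H$ in this way makes $n_{t,k}$ a martingale difference in $k$. The denoised iterates, their increments and their \emph{energy} are
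\[
u_t=v_t-\sum_{k<t}n_{t,k},\qquad\dot u_t=u_{t+1}-u_t,\qquad\cE=\frac1\mu\sum_{t<m}\|\dot u_t\|^2 .
\]
They appear only in the analysis. From $n_{t+1,k}=n_{t,k}-H_kn_{t,k}$ and $\mu G_t(v_t)=\mu G_t(u_t)-H_t(v_t-u_t)$ we get
\begin{equation}\label{eq:dyn}
\dot u_t=\mu G_t(v_t)+\sum_{k<t}H_kn_{t,k}=\mu G_t(u_t)+\sum_{k<t}(H_k-H_t)n_{t,k}.
\end{equation}
We will often use that, for $h\in[0,1]$, integers $n\ge0$ and $0<p\le3$,
\begin{equation}\label{eq:smooth}
h(1-h)^n\le\frac1{n+1},\qquad h^p(1-h)^n=O\big((n+1)^{-p}\big).
\end{equation}

Let $\rho_{t,j}(x)=\sum_{k\le j}n_{t,k}\cdot x$. For a suitable absolute constant $C_1$, call $x$ \emph{regular} if for all $0\le j<t\le m$,
\begin{equation}\label{eq:regular}
|\rho_{t,j}(x)|\le\frac{C_1}{L^3},\qquad|\rho_{t+1,j}(x)-\rho_{t,j}(x)|\le\frac{C_1}{L^3(t-j)} .
\end{equation}

\begin{lemma}[Most Points Are Regular]\label{lem:regular}
With high probability, the irregular points have negligible measure under $\sum_{t<2m}P_t$.
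\end{lemma}
\begin{proof}
Fix $x$. By \eqref{eq:noise} and \eqref{eq:smooth}, the $k$th term of $\rho_{t,j}(x)$ has size at most $3\mu$ and conditional variance at most $3\mu/(c(t-k))=6L^{-8}/(t-k)$. These variances sum to $O(L^{-7})$. The $k$th term of $\rho_{t+1,j}(x)-\rho_{t,j}(x)$ is $-x^\top H_kn_{t,k}$. It has size at most $3\mu/(t-j)$ and conditional variance $O(L^{-8}(t-k)^{-3})$. These variances sum to $O(L^{-8}(t-j)^{-2})$. By Fact~\ref{fact:freedman}, $x$ is irregular with probability at most $4m^2e^{-L}$. Now integrate over $x$ and apply Markov's inequality.
\end{proof}

The vectors $v_t,u_t,n_{t,k}$ have norm $O(m)$, so on this event irregular points contribute negligibly to every integral below. For regular $x$,
\begin{equation}\label{eq:bounded}
|u_t\cdot x-v_t\cdot x|\le\tfrac12,\qquad\text{and}\qquad\omega_t(x)=1\ \Longrightarrow\ |u_t\cdot x|,\ |u_{t+1}\cdot x|\le2 .
\end{equation}
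Our comparator is $F=F_m$, where
\[
F_t(x)=\sum_{k<t}\omega_k(x)\,\dot u_k\cdot x .
\]
Thus $F_t(x)$ equals $u_t\cdot x$ up to and including the time at which $x$ is switched off, and is constant afterwards. In particular, $|F_t(x)|\le2$ for regular $x$.

The next lemma is the only place where the target halfspaces enter. It uses each one in its own round only, so they may be far from one another.

\begin{lemma}[Progress]\label{lem:progress}
With high probability, $\cE+c\,P_m[F^2]\ge s/64$.
\end{lemma}
\begin{proof}
A regular point with $\omega_m(x)=0$ has $|F(x)|\ge1/2$, by \eqref{eq:bounded}. So if $P_m[\omega_m]\le3/4$, then $P_m[F^2]\ge1/32$ and we are done.

Otherwise $\nu_t[1]\ge P_t[\omega_m]\ge1/2$ for all $t<m$. Let $w_t$ be the target vector of $P_t$. Under $\nu_t$ we have $\E[y-c\,v_t\cdot x\mid x]\,(w_t\cdot x)\ge(s-c)\gamma$, and therefore $w_t\cdot G_t(v_t)\ge s\gamma/4$. The first equality in \eqref{eq:dyn} gives
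\[
\frac1\mu\sum_{t<m}w_t\cdot\dot u_t\ge\frac{ms\gamma}4+\sum_{k<m}\xi_k\cdot\sum_{k<t<m}H_k(I-H_k)^{t-1-k}w_t .
\]
The inner sum is determined before step $k$ and has norm at most $L$, by \eqref{eq:smooth}. Hence, whichever case occurs, the last term is $O(L^{3/2}\sqrt m)$ with high probability. Since $ms\gamma\ge L^4\sqrt m$, the left side is at least $ms\gamma/8$. By Cauchy--Schwarz, $\cE\ge\mu ms^2\gamma^2/64\ge s/64$.
\end{proof}

Taking the inner product of \eqref{eq:dyn} with $\dot u_t/\mu$ and summing gives
\begin{equation}\label{eq:energy}
\cE=\sum_{t<m}\dot u_t\cdot G_t(u_t)+R,\qquad R=c\sum_{k<t<m}(\nu_k-\nu_t)\big[(\dot u_t\cdot x)(n_{t,k}\cdot x)\big].
\end{equation}
The remainder $R$ is the price of freezing $H$. Our main technical lemma says that it is small.

\begin{lemma}[Remainder]\label{lem:remainder}
With high probability, $R\le O(1/L)\,(\cE+s)$.
\end{lemma}

The proof is in Appendix~\ref{app:remainder}. Each point is switched off at most once, so the measures $\nu_t$ change by $O(1)$ in total. This would suffice if $u_t\cdot x$ were bounded. However, $u_t\cdot x$ can be large after $x$ is switched off, and the gates depend on the noise. We control the large values by a PAC-Bayes bound at each time scale and each magnitude. The relative entropy in these bounds is paid for by the energy.

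\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Let $q_t=yF_t-\frac c2F_t^2$, so that $|q_t|\le3$ at regular points. Then
\[
\dot u_t\cdot G_t(u_t)=P_t[(y-cF_t)(F_{t+1}-F_t)]\le P_t[q_{t+1}-q_t]+\tfrac c2\|\dot u_t\|^2 .
\]
Also, $\sum_{t<m}P_t[q_{t+1}-q_t]=P_m[q_m]+\sum_{t<m}(P_t-P_{t+1})[q_{t+1}]\le P_m[q_m]+O(s/L)$. Insert these bounds and Lemma~\ref{lem:remainder} into \eqref{eq:energy} to get
\[
P_m[yF]\ge\tfrac34\cE+\tfrac c2P_m[F^2]-O(s/L).
\]
With Lemma~\ref{lem:progress}, this yields
\begin{equation}\label{eq:comparator}
P_m[yF]-\cE/4\ge s/128-O(s/L).
\end{equation}

Now condition on the first $m$ examples. We have $\|\Phi(x)\|\le1$ and $F=U^*\cdot\Phi$, where $U^*=\sqrt m\,(\dot u_0,\dots,\dot u_{m-1})$ satisfies $\|U^*\|^2=m\mu\cE$. Step 4 is online gradient ascent with step size $2\mu$ on the concave, $1$-Lipschitz functions $U\mapsto\min\{y_tU\cdot\Phi(x_t),2\}$. Its regret against $U^*$ is at most $\|U^*\|^2/(4\mu)+\mu m$. Since $y\clip_2(z)\ge\min\{yz,2\}$,
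\[
\frac1m\sum_{t=m}^{2m-1}y_t\clip_2(U_t\cdot\Phi(x_t))\ge\frac1m\sum_{t=m}^{2m-1}\min\{y_tF(x_t),2\}-\frac\cE4-\mu .
\]
With high probability all these $x_t$ are regular, and then the summands on the right equal $y_t\clip_2(F(x_t))$. Apply Fact~\ref{fact:freedman} to both bounded sums, and replace each $P_t$ by $P_m$. This costs $O(\sqrt{L/m}+V)=O(s/L)$. By \eqref{eq:comparator}, $2P_m[yf]\ge s/128-O(s/L)$. The proposition follows because $|P_t[yf]-P_m[yf]|\le2V$.
\end{proof}

\section{Efficiently Learning Drifting Halfspaces to Error $\eta+\eps$}\label{sec:boost}

We prove a stronger form of Theorem~\ref{thm:main}, in which the drift may be spread unevenly over the window.

\begin{theorem}[Learning under Bounded Total Drift]\label{thm:window}
There is an absolute constant $C$ such that the following holds. Let $\eps,\delta\in(0,1)$ and $\Lambda=\log(4/(\gamma\eps\delta))$, and set
\[
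W=W(\eps)=\Big\lceil C\Lambda^{14}\,\frac{\eta+\eps}{\gamma^2\eps^2}\Big\rceil .
\]
Suppose $D^{(T-W)},\dots,D^{(T)}$ are $(\gamma,\eta)$-Massart and have total drift at most $\eps/(C\Lambda^4)$. From the last $W$ examples one can compute, in time $\mathrm{poly}(d,W)$, a hypothesis with $\err^{(T)}(h)\le\eta+\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eps=C'\log^9(4/(\gamma\Delta\delta))\,\big((\eta\Delta/\gamma^2)^{1/3}+\sqrt\Delta/\gamma\big)$ with $C'$ large. We may assume $\eps<1$. Then $W\Delta\le\eps/(C\Lambda^4)$, and in particular $W\le\eps/\Delta$. Apply Theorem~\ref{thm:window}.
\end{proof}

Write $D=D^{(T)}$. For a function $\pi$ on $\B^d$ and $\sigma\in\{\pm1\}$, let
\[
e_\sigma(\pi)=D\big[\pi(x)(\Ind\{y=\sigma\}-\eta)\big].
\]
Think of $\pi(x)\in[0,1]$ as the probability that $x$ reaches a node of a randomized branching program. Predicting $-\sigma$ at that node contributes $e_\sigma(\pi)$ to $\err^{(T)}-\eta$. The next lemma either finds a cheap prediction or sends $e_+$ and $e_-$ in opposite directions. Let $\alpha=10^{-4}/2$.

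\begin{lemma}[Splitting a Node]\label{lem:split}
Let $\zeta,\delta\in(0,1)$ and $L=C_2\log(4/(\gamma\zeta\delta))$, with $C_2$ a large absolute constant. We are given $\pi:\B^d\to[0,1]$ and a block of $O(L^8(\eta+\zeta)/(\gamma\zeta)^2)$ fresh consecutive examples. Suppose the total drift from the start of the block to time $T$ is at most $\zeta/L^2$. There is a polynomial-time procedure that, with probability at least $1-\delta$, returns one of the following:
\begin{enumerate}
\item a sign $\sigma$ with $e_\sigma(\pi)\le2\zeta$;
\item a function $g:\B^d\to[-1,1]$ with $0<\alpha\,e_\sigma(\pi)\le\sigma\,e_\sigma(\pi g)\le e_\sigma(\pi)$ for both signs $\sigma$.
\end{enumerate}
\end{lemma}

The procedure balances the labels by rejection sampling, calls Algorithm~\ref{alg:weak}, and recenters the result. The proof is in Appendix~\ref{app:split}.

\begin{proof}[Proof of Theorem~\ref{thm:window}]
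Let $K=\lceil2\alpha^{-2}\log(8/\eps)\rceil$ and $\zeta=\eps/(8K^2)$. We build a branching program with nodes $(k,j)$, where $0\le k\le K$ and $j\in\{-k,-k+2,\dots,k\}$. Let $\pi_{k,j}(x)$ be the probability that $x$ reaches $(k,j)$, so $\pi_{0,0}\equiv1$. These functions can be evaluated by dynamic programming.

Process the levels $k<K$ in order. At each node apply Lemma~\ref{lem:split} to a new block of examples, with failure probability $\delta/(2K^2)$. In case 1 the node becomes a leaf that predicts $-\sigma$. In case 2 it sends $x$ to $(k+1,j\pm1)$ with probability $(1\pm g(x))/2$. Node $(K,j)$ predicts $\sign(j)$. There are at most $K^2$ calls and $K,L=O(\Lambda)$, so the stated window length and drift bound suffice.

The leaves before level $K$ contribute at most $2\zeta K^2=\eps/4$ to the excess error. If the root is a leaf, there is no other contribution. Otherwise fix $\sigma$. A split divides $e_\sigma(\pi)$ into two nonnegative parts, and at least a $(1+\alpha)/2$ fraction moves in direction $\sigma$. So from one level to the next, $\sum_je_\sigma(\pi_{k,j})\exp(-\alpha\sigma j)$ is multiplied by at most
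\[
\tfrac{1+\alpha}2e^{-\alpha}+\tfrac{1-\alpha}2e^{\alpha}\le e^{-\alpha^2/2}.
\]
Hence $\sum_{j:\sigma j\le0}e_\sigma(\pi_{K,j})\le\eps/8$, and the program has error at most $\eta+\eps/2$.

To derandomize, draw one uniform threshold in $[-1,1]$ for each level, and move up exactly when $g(x)$ exceeds it. The resulting deterministic classifier has expected error at most $\eta+\eps/2$. By Markov's inequality its error is at most $\eta+3\eps/4$ with probability at least $\eps/5$. Draw $O(\Lambda/\eps)$ such classifiers and return the best one on $O(\Lambda(\eta+\eps)/\eps^2)$ further examples. By Fact~\ref{fact:freedman} and the drift bound, its error is at most $\eta+\eps$, except with probability $\delta/2$.
\end{proof}

\paragraph{Unknown Drift}
The drift need not be known. For each dyadic $\eps$ with $2W(\eps)<T$, train $h_\eps$ on the $W(\eps)$ examples that precede the last $W(\eps)$, with failure probability $\delta/T^2$. Accept $h_\eps$ if, for every dyadic $\eps'\in[\eps,1)$, its empirical error on the last $W(\eps')$ examples is at most $\eta+3\eps'$. Output the accepted hypothesis with the smallest $\eps$.

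Suppose that the last $2W(\eps^*)$ rounds satisfy the drift bound of Theorem~\ref{thm:window} for some dyadic $\eps^*$. By Fact~\ref{fact:freedman}, $h_{\eps^*}$ is accepted. The output therefore passed the test at scale $\eps^*$, and its error is $\eta+O(\eps^*)$. This holds with probability $1-O(\delta)$, and the running time is $\mathrm{poly}(d,T)$.

\section{Low-Degree Polynomial Hardness}\label{sec:lb}

A function of a sequence of observations has \emph{samplewise degree} at most $\ell$ if it is a sum of functions that each depend on at most $\ell$ observations. This class contains all polynomials of degree at most $\ell$. Throughout this section $\ell$ is an integer larger than an absolute constant, and
\begin{equation}\label{eq:range}
\ell\ge\log(1/\Delta),\qquad\gamma\le\ell^{-7}/2,\qquad\sqrt\Delta/\gamma\le\eta\le1/3 .
\end{equation}

\paragraph{Hardness Construction}
Let $n=\ell^7$, $k=\lfloor(2n\gamma)^{-2}\rfloor\ge1$ and $p_0=(\eta k\Delta)^{1/3}$. Then $p_0\ge\sqrt\Delta\ge e^{-\ell}$ and $p_0^3\le\eta^3/(4n^2)$. Let $b$ be the largest integer with $p:=\Pr[\mathrm{Bin}(n,1/2)\ge b]\ge p_0$. By Hoeffding's inequality $b<3n/4$, so the tails at $b$ and $b+1$ have ratio at most $1+\frac{b+1}{n-b}\le5$. Thus
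\[
p_0\le p\le5p_0\le\eta .
\]
Put $\theta=2b-n-1$. For $v\in\{\pm1\}^n$, the cap $\{z\in\{\pm1\}^n:v\cdot z>\theta\}$ has uniform measure $p$.

For $\lambda\in[-1,1]$, define a distribution $Q_{v,\lambda}$ of pairs $(z,y)$ as follows. With probability $|\lambda|p$, draw $z$ uniformly from the cap and label it $\sign(\lambda)$. Otherwise draw $z$ uniformly from the complement and label it $-1$. Then flip the label with probability $\eta$. Let $Q_\lambda$ have the same label marginal, with $z$ uniform and independent of $y$. Note that $Q_{v,-1}=Q_{-1}$.

\begin{definition}[Trajectory Testing Problem]\label{def:test}
Fix $T$. Let $\lambda_t=\max\{-1,\,1-(T-t)\Delta/p\}$ and $M=\lceil C_3\eta/p^2\rceil$, with $C_3$ a large absolute constant.
\begin{enumerate}
\item Under $H_1$, a secret $v\in\{\pm1\}^n$ is drawn uniformly. For $t<T$, observation $t$ is drawn from $Q_{v,\lambda_t}$ with probability $1/k$ and is blank otherwise. These are followed by $M$ draws from $Q_{v,1}$. All observations are independent given $v$.
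\item Under $H_0$, each $Q_{v,\lambda}$ is replaced by $Q_\lambda$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:lb}
Assume \eqref{eq:range}.
\begin{enumerate}
\item Every $f$ of samplewise degree at most $\ell$ satisfies
\[
|\E_{H_1}f-\E_{H_0}f|\le O(\ell^{-1/2})\sqrt{\mathbf{Var}_{H_0}f}.
\]
\item Suppose a learner has error at most $\eta+\ell^{-5}(\eta\Delta/\gamma^2)^{1/3}$ in round $T$, with probability $9/10$, on every $\gamma$-margin instance in dimension $kn+1$ with drift rate $\Delta$ and RCN of rate exactly $\eta$. Then one call to it and polynomial additional time give a test that is correct with probability at least $3/4$ under each hypothesis.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:lbinf} follows by taking $\ell$ to be any fixed power of $\log(1/\Delta)$. As usual, passing from low-degree tests to all efficient algorithms is conjectural. Part 1 rests on the following lemma, proved in Appendix~\ref{app:overlap}.

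\begin{lemma}[Overlap of Random Caps]\label{lem:overlap}
Let $f_v$ be the indicator of the cap of $v$, and let $I(v,v')=\E_z[f_vf_{v'}]-p^2$ for uniform $z$. For independent uniform $v,v'$, we have $(\E|I|^\ell)^{1/\ell}=O(p^2/\ell)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
\emph{Part 1.} For fixed $y$, the ratio $Q_{v,\lambda}/Q_\lambda$ depends only on $f_v(z)$ and has mean $1$ over $z$. So it equals $1+a_\lambda(y)(f_v(z)-p)$, where $|a_\lambda(y)|\le2/Q_\lambda(y)$. Since $Q_\lambda(y=1)\in[\eta,1/2]$, we get $Q_\lambda[a_\lambda^2]\le8/\eta$.

Let $r_{v,t}$ be the likelihood ratio of observation $t$ given $v$. Then
\[
\E_{H_0}[(r_{v,t}-1)(r_{v',t}-1)]=\beta_tI(v,v'),\qquad\beta_t\ge0 .
\]
Among the first $T-1$ observations at most $2p/\Delta$ have $\beta_t\ne0$, and these have $\beta_t\le8/(k\eta)$. The last $M$ have $\beta_t\le8/\eta$. Hence $\sum_t\beta_t=O(1/p^2)$.

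Under $H_0$, the products $\prod_{t\in A}(r_{v,t}-1)$ for different sets $A$ are orthogonal, and those with $|A|>\ell$ are orthogonal to $f$. By Cauchy--Schwarz and Lemma~\ref{lem:overlap}, $|\E_{H_1}f-\E_{H_0}f|^2$ is at most $\mathbf{Var}_{H_0}f$ times
\[
\sum_{1\le|A|\le\ell}\E\big[I^{|A|}\big]\prod_{t\in A}\beta_t\le\sum_{j\ge1}\frac1{j!}\Big(O(p^2/\ell)\sum_t\beta_t\Big)^j=O(1/\ell).
\]

\emph{Part 2.} Represent a pair $(i,z)\in[k]\times\{\pm1\}^n$ by the unit vector
\[
x=(e_i\otimes z/\sqrt{2n},\ 1/\sqrt2)\in\R^{kn+1}.
\]
Given $v_1,\dots,v_k$, let $D^{(t)}$ draw $i$ uniformly and then $(z,y)\sim Q_{v_i,\lambda_t}$. Consecutive distributions are within $p|\lambda_{t+1}-\lambda_t|\le\Delta$ of each other. If $\lambda_t\le0$, the clean label is constant, which is a halfspace of margin $1/\sqrt2$. If $\lambda_t>0$, take $w=(v_1,\dots,v_k,-\theta/\sqrt n)$. Then $w\cdot x=(v_i\cdot z-\theta)/\sqrt{2n}$, with $|v_i\cdot z-\theta|\ge1$ and $\|w\|^2\le2kn$. The margin is at least $1/(2n\sqrt k)\ge\gamma$. So this is a valid instance.

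The tester picks $i^*\in[k]$ uniformly and draws uniform $v_i$ for $i\ne i^*$. It places each nonblank observation $t<T$ in block $i^*$, and replaces each blank by a simulated example from a uniformly chosen other block. It runs the learner, within its time bound, to obtain $h$. It answers $H_1$ if $h$ has empirical error at most $\eta+p/4$ on the last $M$ observations, placed in block $i^*$.

Under $H_1$, the secrets and the learner's input form the instance above and are independent of $i^*$. We have $p\ge\frac12\ell^{-14/3}(\eta\Delta/\gamma^2)^{1/3}$, so with probability $9/10$ the excess error is at most $p/60$. The error in every block is at least $\eta$. By Markov's inequality, with overall probability at least $0.81$ the error in block $i^*$ is at most $\eta+p/6$. Under $H_0$, every classifier has error at least $\eta+(1-2\eta)p\ge\eta+p/3$ on $Q_1$. Since $p\le\eta$, Chebyshev's inequality shows that $M$ observations separate these two cases with probability at least $0.95$.
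\end{proof}

\section{Conclusion}

Margin halfspaces with Massart noise can be learned efficiently from $\tilde O((\eta+\eps)/(\gamma\eps)^2)$ examples, even if the distribution moves by $\tilde\Omega(\eps)$ while they are collected. The resulting tracking rate is tight in the low-degree framework. It remains open whether a learner that outputs a halfspace can attain this rate. Our analysis also uses that the distributions are fixed in advance, and it would be interesting to allow drift that reacts to the examples drawn. We have not tried to optimize the logarithmic factors.

\appendix

\section{Useful Concentration Inequalities}

In this appendix $\E_k$ is the expectation given the past before step $k$.

\begin{fact}[Freedman's Inequality \cite{Fre75}]\label{fact:freedman}
Let $X_k$ be martingale differences with $|X_k|\le b$ and $\sum_k\E_kX_k^2\le\sigma^2$. Then $|\sum_kX_k|\le\sigma\sqrt{2L}+bL$ with probability at least $1-2e^{-L}$.
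\end{fact}

\begin{fact}[PAC-Bayes Inequality]\label{fact:pb}
Let $X_k(\vartheta)$ be square-integrable martingale differences depending measurably on a parameter $\vartheta$. Fix a prior $\Pi_0$ and $\beta>0$. With probability at least $1-e^{-L}$, every distribution $\Pi$ satisfies
\[
\E_{\vartheta\sim\Pi}\sum_kX_k\le\frac{\mathrm{KL}(\Pi\|\Pi_0)+L}\beta+\frac\beta2\,\E_{\vartheta\sim\Pi}\sum_k\big(X_k^2+\E_kX_k^2\big).
\]
\end{fact}
\begin{proof}
Since $e^{z-z^2/2}\le1+z+z^2/2$, the variable $\exp\big(\beta\sum X_k-\frac{\beta^2}2\sum(X_k^2+\E_kX_k^2)\big)$ has mean at most $1$ for each $\vartheta$. So its $\Pi_0$-average is at most $e^L$ with probability at least $1-e^{-L}$. Apply the Donsker--Varadhan inequality.
\end{proof}

The next fact is a dimension-free form of the argument of Ahlswede and Winter \cite{AW02}.

\begin{fact}[Operator Chernoff Bound]\label{fact:op}
Let $Y_k$ be an adapted sequence of at most $n$ random linear functionals on a separable Hilbert space. Suppose $Y_k(g)^2\le\Gamma\|g\|^2$ and $\E_kY_k(g)^2\le\Gamma\|g\|^2/n$ for all $g$. For $L\ge1$, with probability $1-O(ne^{-L})$, every $g$ satisfies $\sum_kY_k(g)^2\le L\Gamma\|g\|^2$.
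\end{fact}
\begin{proof}
Let $A_k=Y_k\otimes Y_k/\Gamma$, $S_k=\sum_{j<k}A_j$ and $\phi_k=\tr(e^{S_k}-I)$. The operators $A_k$ and $S_k$ have finite rank, and $\tr A_k\le1$. The Golden--Thompson inequality and $e^{A_k}-I\preceq2A_k$ give
\[
\phi_{k+1}\le\phi_k+2\tr\big((e^{S_k}-I)A_k\big)+2 .
\]
So $\E\phi_{k+1}\le(1+2/n)\E\phi_k+2$, and the final value has mean at most $2e^2n$. Apply Markov's inequality.
\end{proof}

\begin{fact}[Hypercontractivity {\cite[Chapter 9]{OD14}}]\label{fact:hyper}
Let $f:\{\pm1\}^n\to\R$. For $\rho\in[0,1]$, we have $\sum_S\rho^{|S|}\hat f(S)^2\le\|f\|_{1+\rho}^2$. If $f$ has degree $j$ and $\ell\ge2$, then $\|f\|_\ell\le\ell^{j/2}\|f\|_2$.
\end{fact}

\section{Omitted Proofs from Section~\ref{sec:weak}}\label{app:remainder}

\subsection{Proof of Lemma~\ref{lem:remainder}}

Let $\kappa_j=\|\nu_j-\nu_{j+1}\|+3\dtv(P_j,P_{j+1})$. We have
\[
\nu_j-\nu_{j+1}=(\omega_j-\omega_{j+1})P_j+\omega_{j+1}(P_j-P_{j+1}).
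\]
The gates are decreasing, and telescoping gives $\sum_{j<m}P_j[\omega_j-\omega_{j+1}]\le1+V$. Therefore
\begin{equation}\label{eq:kappa}
\sum_{j<m}\kappa_j\le1+6V\le2 .
\end{equation}

A \emph{level} is a number $a\in\{8,16,32,\dots\}$. Only levels $a=O(m)$ will occur, and there are at most $L$ of them. Let $\psi_a(z)=z-\clip_a(z)$ and
\[
\Psi_{a,t}(x)=\E_{p\sim N(u_t,\,a^2I/L)}\ \psi_a(p\cdot x).
\]
By the Gaussian tail bound,
\begin{equation}\label{eq:tail}
|u_t\cdot x|\le a/2\quad\Longrightarrow\quad\E_p\,\psi_a(p\cdot x)^2\text{ is negligible.}
\end{equation}
Write $\Psi_t=\Psi_{8,t}$ and $u_t\cdot x=\chi_t(x)+\Psi_t(x)$. Then $\chi_t(x)=\E_p\clip_8(p\cdot x)$, so $|\chi_t|\le8$. By \eqref{eq:bounded} and \eqref{eq:tail}, $\Psi_t$ and $\Psi_{t+1}$ are negligible at regular points with $\omega_t=1$. So up to a negligible term, $R=R_1+R_2$, where
\begin{align*}
R_1&=c\sum_{k<t<m}(\nu_k-\nu_t)\big[(\chi_{t+1}-\chi_t)\,n_{t,k}\cdot x\big],\\
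R_2&=c\sum_{k<t<m}\nu_k\big[(\Psi_{t+1}-\Psi_t)\,n_{t,k}\cdot x\big].
\end{align*}

\paragraph{The Bounded Part}
Expanding $\nu_k-\nu_t=\sum_{k\le j<t}(\nu_j-\nu_{j+1})$ gives
\[
R_1=c\sum_{j<m}(\nu_j-\nu_{j+1})\Big[\sum_{j<t<m}(\chi_{t+1}-\chi_t)\,\rho_{t,j}\Big].
\]
By summation by parts and \eqref{eq:regular}, the inner sum is $O(L^{-3}\log m)=O(L^{-2})$ at regular points. With \eqref{eq:kappa}, we get $|R_1|=O(s/L)$.

\paragraph{The Unbounded Part}
For fixed $k$, summation by parts gives
\[
\sum_{k<t<m}(\Psi_{t+1}-\Psi_t)n_{t,k}=\Psi_mn_{m,k}-\Psi_{k+1}n_{k+1,k}+\sum_{t=k+2}^m\Psi_t\,H_kn_{t-1,k}.
\]
The middle term is negligible under $\nu_k$. Define $b_k(g)=c\mu\,\nu_k[g(x)x]\in\R^d$. Up to a negligible term,
\begin{equation}\label{eq:R2}
R_2=\sum_{t\le m}\ \sum_{k\le t-2}b_k(\Psi_t)^\top H_k(I-H_k)^{t-2-k}\xi_k+\sum_{k<m}b_k(\Psi_m)^\top(I-H_k)^{m-1-k}\xi_k .
\end{equation}
The sums over $k$ are not martingales, because $\Psi_t$ depends on the $\xi_k$. The next claim controls them one time scale at a time.

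\begin{claim}\label{cl:block}
Fix $t,\ell\le m$ and an interval $K\subseteq[t-2\ell,t-1]$ of nonnegative integers, and let $k_0=\min K$. For $k\in K$ fix $\varphi_k:[0,1]\to[0,\infty)$ with $h\varphi_k(h)=O(1)$ and $\sqrt h\,\varphi_k(h)=O(\sqrt\ell)$. With high probability, up to a negligible term,
\[
\sum_{k\in K}b_k(\Psi_t)^\top\varphi_k(H_k)\xi_k\le O(\ell/L^2)\sum_{j=k_0}^{t-1}\Big(\frac{\|\dot u_j\|^2}\mu+s\kappa_j\Big).
\]
\end{claim}

Split each sum over $k$ in \eqref{eq:R2} into the ranges $\ell\le t-k<2\ell$, where $\ell$ is a power of two and $t=m$ in the second sum. In the first sum, apply the claim with $\varphi_k(h)=\ell^2h(1-h)^{t-2-k}$ and divide by $\ell^2$. In the second, apply it with $\varphi_k(h)=\ell(1-h)^{m-1-k}$ and divide by $\ell$. The hypotheses hold by \eqref{eq:smooth}, and we take a union bound over the $O(mL)$ applications.

For fixed $\ell$, each index $j$ is counted for at most $2\ell$ values of $t$. By \eqref{eq:kappa}, each $\ell$ therefore contributes $O(L^{-2})(\cE+s)$. There are at most $L$ values of $\ell$, so $R_2\le O(1/L)(\cE+s)$. \qed

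\subsection{Proof of Claim~\ref{cl:block}}

Condition on the examples with index less than $k_0$. This fixes $u_{k_0}$ and the measure
\[
\lambda=\omega_{k_0}\Big(P_{k_0}+\sum_{j=k_0}^{t-1}|P_{j+1}-P_j|\Big),
\]
which satisfies $\nu_k\le\lambda$ for all $k\in K$. Let $\kappa=\sum_{j=k_0}^{t-1}\kappa_j$. Then
\begin{equation}\label{eq:dead}
\lambda[1-\omega_t]\le\nu_{k_0}[1]-\nu_t[1]+3\sum_{j=k_0}^{t-1}\dtv(P_j,P_{j+1})\le\kappa .
\end{equation}
Write $\|g\|_\lambda$ for the norm of $L^2(\lambda)$. Define the linear functionals $Y_k(g)=b_k(g)^\top\varphi_k(H_k)\xi_k$ and $S=\sum_{k\in K}Y_k$. For fixed $g$, the $Y_k(g)$ are martingale differences. We must bound $S(\Psi_t)$.

\paragraph{Step 1: Quadratic Variation}
By Cauchy--Schwarz, $|z\cdot b_k(g)|\le\sqrt{c\mu}\,\|g\|_\lambda\|H_k^{1/2}z\|$ for all $z\in\R^d$. With \eqref{eq:noise}, this gives
\begin{align*}
|Y_k(g)|&\le3\|g\|_\lambda\,\|H_k^{1/2}\varphi_k(H_k)\|=O(\sqrt\ell)\,\|g\|_\lambda,\\
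\E_kY_k(g)^2&\le\frac3{c\mu}\|H_k^{1/2}\varphi_k(H_k)b_k(g)\|^2\le3\|g\|_\lambda^2\,\|H_k\varphi_k(H_k)\|^2=O(1)\,\|g\|_\lambda^2 .
\end{align*}
By Fact~\ref{fact:op}, with high probability every $g$ satisfies
\begin{equation}\label{eq:qv}
\sum_{k\in K}\big(Y_k(g)^2+\E_kY_k(g)^2\big)\le O(L\ell)\,\|g\|_\lambda^2 .
\end{equation}

\paragraph{Step 2: One Level}
Let $r=\|u_t-u_{k_0}\|$ and fix a level $a$. For $p,p',u\in\R^d$, put
\[
g_{p,p'}(x)=\psi_a(p\cdot x)-\psi_{2a}(p'\cdot x),\qquad\Pi_u=N(u,a^2I/L)\otimes N(u,4a^2I/L).
\]
The mean of $g_{p,p'}$ under $\Pi_{u_t}$ is $\Psi_{a,t}-\Psi_{2a,t}$, and $\mathrm{KL}(\Pi_{u_t}\|\Pi_{u_{k_0}})\le Lr^2/a^2$.

Since $|g_{p,p'}(x)|\le3a+|(p-p')\cdot x|$, its second moment under $\Pi_{u_t}$ is $O(a^2)$ at every $x$. By \eqref{eq:bounded} and \eqref{eq:tail}, this moment is negligible at regular points with $\omega_t=1$. So \eqref{eq:dead} gives $\E_{\Pi_{u_t}}\|g_{p,p'}\|_\lambda^2\le O(a^2\kappa)$, up to a negligible term.

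Apply Fact~\ref{fact:pb} at every level, with prior $\Pi_{u_{k_0}}$ and $\beta=s/(L^4a^2)$. If $a<4r$, the additive term $L$ in that fact is at most $16Lr^2/a^2$. For such $a$, \eqref{eq:qv} gives, up to a negligible term,
\begin{equation}\label{eq:level}
S(\Psi_{a,t}-\Psi_{2a,t})\le O\Big(\frac{L^5r^2}s+\frac{\ell s\kappa}{L^3}\Big)\le O(\ell/L^3)\sum_{j=k_0}^{t-1}\Big(\frac{\|\dot u_j\|^2}\mu+s\kappa_j\Big).
\end{equation}
The last step uses $r^2\le2\ell\sum_{j=k_0}^{t-1}\|\dot u_j\|^2$ and $\mu=s/L^8$.

\paragraph{Step 3: Summing the Levels}
Let $a^*$ be the smallest level with $a^*\ge4r$. Then
\[
\Psi_t=\Psi_{a^*,t}+\sum_{a<a^*}(\Psi_{a,t}-\Psi_{2a,t}).
\]
At regular points with $\omega_{k_0}=1$ we have $|u_t\cdot x|\le2+r\le a^*/2$. So $\|\Psi_{a^*,t}\|_\lambda$ is negligible by \eqref{eq:tail}, and $S(\Psi_{a^*,t})$ is negligible by Step 1. Summing \eqref{eq:level} over the at most $L$ levels below $a^*$ proves the claim. \qed

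\section{Omitted Proofs from Section~\ref{sec:boost}}\label{app:split}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Write $e_\sigma=e_\sigma(\pi)$ and $p_\sigma=D[\pi\Ind\{y=\sigma\}]\le e_\sigma+\eta$. For a fixed $\phi:\B^d\to[-1,1]$, the variable $\pi(x)\phi(x)(\Ind\{y=\sigma\}-\eta)$ has second moment at most $e_\sigma+2\eta+\zeta$ in each round of the block. By Fact~\ref{fact:freedman} and the drift bound, its mean over $\lceil L^3(\eta+\zeta)/\zeta^2\rceil$ fresh examples is an estimate $\hat e_\sigma(\pi\phi)$ with
\begin{equation}\label{eq:est}
|\hat e_\sigma(\pi\phi)-e_\sigma(\pi\phi)|\le O(1/L)\max\{e_\sigma,\zeta\},
\end{equation}
except with probability $2e^{-L}$.

\paragraph{Step 1: Testing for a Leaf}
Compute $a=\hat e_+(\pi)$ and $b=\hat e_-(\pi)$. If one of them is at most $\zeta$, return the corresponding sign. This is valid by \eqref{eq:est}. Otherwise $a,b>\zeta$, and they approximate $e_+,e_-$ within a factor $1\pm O(1/L)$.

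\paragraph{Step 2: Balancing}
Define
\[
A=(1-\eta)a+\eta b,\qquad B=(1-\eta)b+\eta a,\qquad s=\frac{(1-2\eta)ab}{2AB}\le\frac12,
\]
and
\[
r(y)=\frac{\Ind\{y=1\}-\eta}a-\frac{\Ind\{y=-1\}-\eta}b .
\]
Then $r(1)=B/(ab)$ and $r(-1)=-A/(ab)$. Let $M=\max|r|$, so that $M\le1/\min\{a,b\}\le1/\zeta$. Accept each example with probability $\pi(x)|r(y)|/M$.

Consider a point with clean label $+1$ and flip probability at most $\eta$. Conditioned on acceptance, its label has mean at least
\[
\frac{(1-\eta)B-\eta A}{(1-\eta)B+\eta A}=\frac{(1-2\eta)ab}{(1-\eta)aB+\eta aA}\ge s,
\]
because $(1-\eta)a\le A$ and $\eta a\le B$. Clean label $-1$ is symmetric. So in every round, the law of an accepted example is $(\gamma,\frac{1-s}2)$-Massart.

Let $q=1/(sM)=2\min\{A,B\}/(1-2\eta)$. The identity $(1-2\eta)p_\sigma=(1-\eta)e_\sigma+\eta e_{-\sigma}$ shows that $A$ and $B$ approximate $(1-2\eta)p_+$ and $(1-2\eta)p_-$ within a factor $1\pm O(1/L)$. Hence the acceptance probability under $D$ is $(1\pm O(1/L))q$. It also follows that $q\le2$ and $q\le4(\min\{a,b\}+\eta)$. Since $sq=1/M\ge\min\{a,b\}\ge\zeta$,
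\[
q\ge\zeta,\qquad s\ge\zeta/2,\qquad s^2q\ge\frac{\zeta^2}{4(\zeta+\eta)} .
\]
In every round of the block, the acceptance probability is therefore at least $q/2$. Conditioning on acceptance increases total variation distances by a factor of at most $4/q$. So the conditional laws have total drift at most $4\zeta/(qL^2)\le s/L$.

Let $m=\lceil L^8/(s\gamma)^2\rceil$. Among $\lceil8m/q\rceil=O(L^8(\eta+\zeta)/(\gamma\zeta)^2)$ examples, at least $2m$ are accepted, except with probability $e^{-L}$. Given the acceptance times, the accepted examples are independent and follow the conditional laws. Apply Proposition~\ref{prop:weak} to the first $2m$ of them, with failure probability $\delta/2$. It returns $f$ with $D^{(t)}[\pi fr]\ge M\cdot\frac q2\cdot\frac s{300}=\frac1{600}$ for some round $t$ of the block. Since $|r|\le1/\zeta$, the drift bound gives $D[\pi fr]\ge1/700$.

\paragraph{Step 3: Recentering}
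Let $z_\sigma=e_\sigma(\pi f)/e_\sigma$ and $\Gamma=z_+-z_-$. The weighted average $(e_+z_++e_-z_-)/(e_++e_-)$ equals $D[\pi f]/D[\pi]\in[-1,1]$, so $|z_\sigma|\le1+|\Gamma|$. Thus
\[
\frac1{700}\le D[\pi fr]=\frac{e_+}az_+-\frac{e_-}bz_-\le\Gamma+O(1/L)(1+|\Gamma|),
\]
which forces $\Gamma\ge10^{-3}$. By \eqref{eq:est}, fresh examples give estimates $\hat z_\sigma=\hat e_\sigma(\pi f)/\hat e_\sigma(\pi)$ with $|\hat z_\sigma-z_\sigma|\le O(1/L)(2+\Gamma)\le\Gamma/100$. Return
\[
g=10^{-4}\cdot\frac{2f-\hat z_+-\hat z_-}{\hat z_+-\hat z_-}.
\]
Then $|g|\le10^{-4}(4+3\Gamma)/(0.9\,\Gamma)\le1$, and
\[
\frac{\sigma\,e_\sigma(\pi g)}{e_\sigma}=10^{-4}\Big(1+\frac{2\sigma(z_\sigma-\hat z_\sigma)}{\hat z_+-\hat z_-}\Big)\in[\alpha,1].\qedhere
\]
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:lb}}\label{app:overlap}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $f$ be the cap indicator for $v=(1,\dots,1)$, and let $W_j=\sum_{|S|=j}\hat f(S)^2$. Since $f$ is symmetric,
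\[
I(v,v')=\sum_{j=1}^nW_jK_j(u),\qquad K_j(u)=\binom nj^{-1}\sum_{|S|=j}\ \prod_{i\in S}u_i,
\]
where $u=(v_iv_i')_i$ is uniform on the cube. We have $|K_j|=|K_{n-j}|\le1$ and $\|K_j\|_2^2=1/\binom nj$.

Apply Fact~\ref{fact:hyper} with $\rho=1/\ell$ to $f$ and to $f\cdot\prod_iz_i$. Since $p\ge e^{-\ell}$, both $W_j$ and $W_{n-j}$ are at most $\ell^jp^{2/(1+\rho)}\le e^2\ell^jp^2$. Let $J=6\ell^2$. We bound the $L^\ell$ norm of three groups of terms.
\begin{itemize}
\item For $1\le j\le J$, Fact~\ref{fact:hyper} gives $\|K_j\|_\ell\le(\ell j/n)^{j/2}\le(\sqrt6/\ell^2)^j$. So the indices $j$ and $n-j$ contribute $O(p^2/\ell)$ in total.
\item For $J<j<n-J$, we have $\|K_j\|_\ell\le\binom nj^{-1/\ell}\le2^{-6\ell}\le p^2/\ell$. The weights $W_j$ sum to at most $1$.
\item For $j=n$, monotonicity of $f$ gives $|\hat f([n])|\le\hat f(\{1\})$. So $W_n\le W_1/n=O(p^2/\ell)$.
\end{itemize}
The triangle inequality completes the proof.
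\end{proof}

\end{document}
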